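\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\core}{\operatorname{core}}

\title{A Short Integrality Proof for Two-stage Stochastic Assignment Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-stage stochastic assignment game, a bipartite graph of players changes at random while the remaining players keep their sides, and one looks for core allocations that change as little as possible. Sanit\`a and Verberk proved that, for a finite list of scenarios, the natural linear program has an \emph{integral} feasible region.

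We give a short proof of this theorem from first principles. After one substitution, we move every coordinate of an extreme point by its distance to the nearest integer, in opposite directions on the two sides of the graph. This move and its reverse are both feasible, so all the distances are zero. The proof uses no flows, duality theorem or total unimodularity.

The same argument covers the multistage game with a common bipartition, and nonnegative integer edge weights.
\end{abstract}

\section{Introduction}

The \emph{assignment game} of Shapley and Shubik~\cite{SS} is played by the vertices of a bipartite graph \(G=(V,E)\). They divide among themselves the amount \(\nu(G)\), the size of a largest matching. A division belongs to the \emph{core} if every group of players receives at least the size of a largest matching within that group. Equivalently,
\begin{equation}\label{eq:core}
  \core(G)=\bigl\{y\in\R^V :\ y\ge 0,\quad y_u+y_v\ge 1\ \ \forall uv\in E,\quad 1^\top y=\nu(G)\bigr\}.
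\end{equation}

Sanit\`a and Verberk~\cite{SV} introduced a \emph{two-stage stochastic} version of the game. An initial graph \(G_0=(V_0,E_0)\) is replaced by a bipartite graph \(G_S=(V_S,E_S)\), where the scenario \(S\) is drawn from a distribution \(\mathcal D\). Players and edges may appear or disappear, but each player in \(V_0\cap V_S\) stays on the same side of the bipartition. Given costs \(\lambda\ge0\) per unit of lost payoff, the problem is
\begin{equation}\label{eq:2SAG}\tag{2SAG}
  \min_{y\in\core(G_0)}\ \mathbb E_{S\sim\mathcal D}
  \Bigl[\ \min_{y^S\in\core(G_S)}\ \sum_{v\in V_0\cap V_S}\lambda_v\max\{0,\,y_v-y^S_v\}\Bigr].
\end{equation}
With finitely many scenarios this is a linear program (LP), and the main theorem of~\cite{SV} states that its feasible region is integral. They apply the theorem to analyze a sampling algorithm for implicitly given distributions, and its multistage analogue to multistage vertex cover.

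\paragraph{Our results.}
In Section~\ref{sec:explicit} we reprove the integrality theorem in full. The proof has two steps. First, a substitution turns every constraint that links the stages into a comparison between two variables of the same player. Second, we apply the maps \(t\mapsto t\pm\operatorname{dist}(t,\Z)\) to all coordinates. These maps are nondecreasing, so they respect every such comparison. In Section~\ref{sec:multistage} the same two steps give the multistage integrality theorem of~\cite{SV}, where the stages share one bipartition. They also extend both theorems to nonnegative integer edge weights.

The proof in~\cite{SV} encodes an arbitrary objective, suitably scaled, in the capacities of an auxiliary network. It obtains an integral optimum of the dual flow LP from total unimodularity, and then transfers that optimum through an intermediate LP to the original one. Standard theory offers a shorter route than this. Negating the allocations on one side makes the inequalities \emph{monotone} in the sense of Hochbaum~\cite{Hoc}, whose framework Bampis, Escoffier and Kononov~\cite{BEK} applied to multistage problems. One can then recognize the matrix as totally unimodular, invoke the Hoffman--Kruskal theorem~\cite{HK}, and pass to the face given by the equations. That route still rests on the total unimodularity of incidence matrices, on operations that preserve it, and on~\cite{HK}. Our proof keeps only its last step, which is a one-line average, and replaces the matrix theory by the triangle inequality.

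The ingredients have classical origins. Shifting two classes of coordinates in opposite directions is the usual way to prove the half-integrality theorem of Nemhauser and Trotter~\cite{NT} for vertex cover; see~\cite[Section~14.3]{Vaz}. Writing a point as the average of two functions of itself, as in \(t=\frac12(t^2+(2t-t^2))\), is a familiar way to identify extreme points in operator theory. Our substitution is the dual form of the standard transformation that removes arc capacities from a network~\cite[Section~2.4]{AMO}. The contribution here is to combine these ideas so that all variables follow one rule, with no small parameter to choose and no distinction between tight and slack constraints.

\subsection{Preliminaries}

The feasible regions we study lie in the nonnegative orthant. As in~\cite{SV}, such a polyhedron is \emph{integral} if all its extreme points are integer vectors.

We use three observations. First, let \(y\ge0\) satisfy \(y_u+y_v\ge1\) on every edge of \(G\). Summing over a largest matching gives
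\begin{equation}\label{eq:lower}
  1^\top y\ge\nu(G).
\end{equation}
Second, let \(\|t\|\) be the distance from \(t\in\R\) to the nearest integer, and put
\[
  f(t)=t+\|t\|,\qquad g(t)=t-\|t\|.
\]
The triangle inequality gives \(\bigl|\|s\|-\|t\|\bigr|\le|s-t|\). Hence
\begin{equation}\label{eq:mono}
  f\text{ and }g\text{ are nondecreasing, with }f(0)=g(0)=0.
\end{equation}
Third, since \(g\) is nondecreasing and \(\|1-s\|=\|s\|\),
\begin{equation}\label{eq:edge}
  s+t\ge1\quad\Longrightarrow\quad f(s)+g(t)\ \ge\ f(s)+g(1-s)\ =\ 1.
\end{equation}

\section{Explicit Distribution}\label{sec:explicit}

Let \(\cS\) be a finite set of scenarios with probabilities \(p_S\), and let \((L,R)\) be a common bipartition of \(G_0\) and all \(G_S\). (If a player outside \(V_0\) joins different sides in different scenarios, give it a separate name in each scenario. This does not affect the LP below.) With \(\core(\cdot)\) abbreviating the constraints in~\eqref{eq:core}, the LP of~\cite{SV} is
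\begin{equation}\label{eq:LP}\tag{2SAG-LP}
\begin{aligned}
  \min\quad & \sum_{S\in\cS}p_S\sum_{v\in V_0\cap V_S}\lambda_v(\delta^S_v+d^S_v)\\
  \text{s.t.}\quad
  & y\in\core(G_0),\\
  & y^S\in\core(G_S) && \forall S\in\cS,\\
  & y_v-y^S_v\le\delta^S_v,\quad \delta^S_v\ge0 && \forall S\in\cS,\ v\in V_0\cap V_S,\\
  & y^S_v-y_v\le d^S_v,\quad d^S_v\ge0 && \forall S\in\cS,\ v\in V_0\cap V_S.
\end{aligned}
\end{equation}
This objective charges for gains as well as losses, and omitting the terms \(d^S_v\) from it gives~\eqref{eq:2SAG}. The objective plays no role in what follows.

\begin{theorem}[Sanit\`a and Verberk~\cite{SV}]\label{thm:main}
If \(G_0\) and the graphs \(G_S\), \(S\in\cS\), have a common bipartition \((L,R)\), then the constraints of~\eqref{eq:LP} define an integral polyhedron.
\end{theorem}

\begin{proof}
\emph{Step 1: substitution.} Replace the variables \(\delta^S_v\) and \(d^S_v\) by
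\[
  a^S_v=y^S_v+\delta^S_v,\qquad b^S_v=y_v+d^S_v.
\]
This is a linear bijection that preserves integer vectors in both directions, so it suffices to show that the image \(Q\) of the feasible region is integral. The polyhedron \(Q\) is defined by the core constraints together with the comparisons
\begin{equation}\label{eq:compare}
  a^S_v\ge y_v,\qquad a^S_v\ge y^S_v,\qquad b^S_v\ge y^S_v,\qquad b^S_v\ge y_v
  \qquad\forall S\in\cS,\ v\in V_0\cap V_S.
\end{equation}
We say that a variable with subscript \(v\) belongs to player \(v\).

\medskip
\emph{Step 2: averaging.} Let \(x\) be an extreme point of \(Q\). Obtain \(x'\) from \(x\) by applying \(f\) to all coordinates of players in \(L\), and \(g\) to all coordinates of players in \(R\). Obtain \(x''\) in the same way with \(f\) and \(g\) exchanged. Then \(x=\frac12(x'+x'')\), and both \(x'\) and \(x''\) lie in \(Q\):
\begin{itemize}
  \item Nonnegativity and the comparisons~\eqref{eq:compare} are preserved by~\eqref{eq:mono}, because all coordinates of one player receive the same map.
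  \item The edge constraints are preserved by~\eqref{eq:edge}, because one end of each edge receives \(f\) and the other receives \(g\).
  \item For each graph \(G\) among \(G_0\) and the \(G_S\), the totals that \(x'\) and \(x''\) allocate in \(G\) are therefore at least \(\nu(G)\), by~\eqref{eq:lower}. Their average is \(\nu(G)\), so both equal \(\nu(G)\).
\end{itemize}
Since \(x\) is extreme, \(x'=x\). That is, \(\|t\|=0\) for every coordinate \(t\) of \(x\).
\end{proof}

\begin{remark}
The common bipartition cannot be dropped. Let \(G_0\) be the path with edges \(12,23,34\), and let the only scenario be the single edge \(13\). Consider the face on which \(\delta^S=d^S=0\) and all three edge constraints of \(G_0\) are tight. There \(y_1=y_3\) and \(y_1+y_3=y^S_1+y^S_3=1\). The face thus consists of one point, in which every allocation is \(\frac12\), and this point is a fractional extreme point.
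\end{remark}

\section{Multistage Setting}\label{sec:multistage}

In the multistage game, a sequence of bipartite graphs \(G_i=(V_i,E_i)\), \(i=1,\dots,k\), is known in advance, and one pays for changes between consecutive allocations. The corresponding LP in~\cite{SV} is
\begin{equation}\label{eq:multi}
\begin{aligned}
  \min\quad & \sum_{i=1}^{k-1}\ \sum_{v\in V_i\cap V_{i+1}}\lambda^i_v(\delta^i_v+d^i_v)\\
  \text{s.t.}\quad
  & y^i\in\core(G_i) && \forall i\le k,\\
  & y^i_v-y^{i+1}_v\le\delta^i_v,\quad\delta^i_v\ge0 && \forall i<k,\ v\in V_i\cap V_{i+1},\\
  & y^{i+1}_v-y^i_v\le d^i_v,\quad d^i_v\ge0 && \forall i<k,\ v\in V_i\cap V_{i+1}.
\end{aligned}
\end{equation}

\begin{theorem}[Sanit\`a and Verberk~\cite{SV}]\label{thm:multi}
If \(G_1,\dots,G_k\) have a common bipartition, then the constraints of~\eqref{eq:multi} define an integral polyhedron.
\end{theorem}

\begin{proof}
Substitute \(a^i_v=y^{i+1}_v+\delta^i_v\) and \(b^i_v=y^i_v+d^i_v\). Again this linear bijection preserves integer vectors in both directions. The last two lines of~\eqref{eq:multi} now say that each of \(a^i_v,b^i_v\) is at least each of \(y^i_v,y^{i+1}_v\). The system therefore consists of core constraints, for graphs with a common bipartition, and comparisons between two variables of one player. Step~2 in the proof of Theorem~\ref{thm:main} uses nothing else about \(Q\), so it applies unchanged.
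\end{proof}

\begin{remark}
Both theorems remain true if the edges carry nonnegative integer weights \(w_{uv}\), which may depend on the scenario or stage. In that case the edge constraints in~\eqref{eq:core} read \(y_u+y_v\ge w_{uv}\), and \(\nu(G)\) is the largest weight of a matching. Summing over such a matching gives~\eqref{eq:lower}. Implication~\eqref{eq:edge} holds with any integer \(w\) in place of \(1\), because \(\|w-s\|=\|s\|\). No other line of the proofs changes.
\end{remark}

\end{document}
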